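# Minimal Reachability of Generic States with Dedicated Actuators: An $O(\sqrt n)$-Approximation and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal reachability asks for the fewest nodes of an $n$-dimensional linear system whose actuation makes a given state transfer feasible. Jadbabaie, Olshevsky, Pappas, and Tzoumas asked whether it can be approximated within a factor such as $\sqrt n$. We show that this is the right order for generic transfers, when any node may receive its own input. For every rational system matrix and any prescribed supports of the initial and final states, a polynomial-time algorithm is within $O(\sqrt n)$ of optimal for almost all states with those supports. Under a standard hypothesis on the hardness of finding cliques, no polynomial-time algorithm achieves $o(\sqrt n)$. If each free parameter of the transfer may affect $n^\alpha$ nodes, for a fixed rational $\alpha\in[0,1)$, both statements hold with $n^{(1+\alpha)/2}$ in place of $\sqrt n$.

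## I. Introduction

The design of a large networked system raises several questions about where to put scarce hardware:

- *(Controllability)* Which nodes should be actuated so that every state transfer is possible? [1]
- *(Reachability)* Which nodes should be actuated if only one transfer matters? [2], [3]
- *(Target Estimation)* Which nodes should be measured so that the states of a few designated nodes can be reconstructed? [4], [5]

The first question admits a logarithmic approximation [1]. The second, which is our subject, is much harder.

> **Minimal Reachability Problem.** For a linear system with $n$ nodes and two states $x_0$ and $x_1$, select as few nodes as possible so that inputs applied at them can steer the system from $x_0$ to $x_1$.

The problem was posed in [2]. Jadbabaie, Olshevsky, Pappas, and Tzoumas [3] refuted the supermodularity claim behind the early greedy guarantees. Using the hardness of variable selection [6], they also excluded the ratio $2^{\log^{1-\delta}n}$, unless NP has randomized quasi-polynomial algorithms. They left two questions:

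1. Is a ratio such as $\sqrt n$ attainable?
2. Which properties of the system matrix permit approximation?

The recent survey [7] reports the same lower bound.

For arbitrary targets, the first question has a negative answer unless P = NP. Following Song's theorem for binary codes (see [8]), Hair and Sahai [9] proved that the sparsest nonzero vector of a real null space is NP-hard to approximate within $n^{1-\epsilon}$. This carries over to reachability (Remark 3).

However, those hard instances, like the ones in [3], require many entries of $x_1$ to be *exactly equal*. We ask what happens without such coincidences: the designer specifies which nodes must move, and the amounts by which they move are generic. This model keeps the savings that make reachability attractive.

**Example 1.** Let $n=2r$, let $\dot x_i=-ix_i+x_n$ for $i\le r$, and let $\dot x_i=0$ for $i>r$. One actuator, at node $n$, makes every state supported on $\{1,\dots,r\}$ reachable from the origin. Actuating that support takes $n/2$ actuators, and so does making the system controllable. ◀

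We determine the order of approximability of the generic problem. Throughout, the data are rational and any node may receive its own input. This is the case $B=I$, for which the lower bound of [3] is proved.

> **Contribution 1.** Given the system and the supports of $x_0$ and $x_1$, a deterministic polynomial-time algorithm finds one set of nodes that makes all transfers with these supports feasible. For almost every such transfer, its size is at most $4\sqrt n+3\log_2 n$ times the minimum.

> **Contribution 2.** Assuming that $k$-cliques cannot be detected in randomized polynomial time with an exponent independent of $k$, no polynomial-time algorithm achieves ratio $o(\sqrt n)$ for this problem. Assuming only P ≠ NP, no deterministic one achieves $n^{1/2-\epsilon}$ for a fixed $\epsilon>0$.

Both the algorithm and the clique-based lower bound extend to transfers in which one free parameter moves several nodes. The algorithm also addresses the second question of [3]. For generic transfers, its ratio is logarithmic unless *many* eigenvalues each have *high* multiplicity.

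The closest earlier algorithm that we know is due to Montanari et al. [4]. It treats the dual sensor problem as set cover, for generic edge weights and under further structural assumptions. Sensor selection for functional observability is shown to be NP-hard in [5]. Contribution 1 places no condition on the network or its weights.

Section II states the problem formally. Sections III and IV present the upper and lower bounds, and Sections V and VI prove them. Section VII lists open problems.

## II. Generic Minimal Reachability Problem

**System.** For $A\in\mathbb Q^{n\times n}$ and a set of actuated nodes $\mathcal S\subseteq[n]=\{1,\dots,n\}$, we consider
$$\dot x(t)=Ax(t)+\mathbb I(\mathcal S)u(t),\qquad t\ge t_0, \tag{1}$$
where $\mathbb I(\mathcal S)$ is the diagonal zero-one matrix with ones at the positions in $\mathcal S$. ◀

We write $e_i$ for the $i$-th coordinate vector and $\|y\|_0$ for the number of nonzero entries of $y$.

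**Definition 1 (Reachability space).** $\mathcal R(\mathcal S)$ is the smallest $A$-invariant subspace containing $e_i$ for all $i\in\mathcal S$. Equivalently, it is the range of $[\mathbb I(\mathcal S),A\mathbb I(\mathcal S),\dots,A^{n-1}\mathbb I(\mathcal S)]$. ◀

For $t_1>t_0$, system (1) can be steered from $x(t_0)=x_0$ to $x(t_1)=x_1$ exactly when $x_1-e^{A(t_1-t_0)}x_0\in\mathcal R(\mathcal S)$ [10, Ch. 6].

**Problem 1 (Minimal Reachability).** Minimize $|\mathcal S|$ subject to $x_1-e^{A(t_1-t_0)}x_0\in\mathcal R(\mathcal S)$.

**Definition 2 (Family of transfers).** A nonzero rational matrix $G=[G_0,G_1]$ with $n$ rows defines the transfers
$$x_0=G_0\theta_0,\qquad x_1=G_1\theta_1,$$
with real parameters $\theta=(\theta_0,\theta_1)$. An empty block stands for the zero state. The *spread* $\sigma$ of the family is the largest number of nonzero entries in a column of $G$. ◀

Spread $1$ means that only the supports of $x_0$ and $x_1$ are prescribed. Spread $2$ also covers states with a prescribed support whose entries sum to zero. Spread $n$ covers any single rational target, taken as the only column of $G_1$.

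**Problem 2 (Generic Minimal Reachability).** Given $A$ and $G$, minimize $|\mathcal S|$ subject to $\mathrm{Range}(G)\subseteq\mathcal R(\mathcal S)$. We denote the minimum by $\mathrm{OPT}$.

**Proposition 1.** *A set feasible for Problem 2 is feasible for Problem 1 for every $\theta$. For all $\theta$ outside a finite union of proper subspaces, the two problems have the same feasible sets.*

*Proof.* Fix $\mathcal S$. The parameters $\theta$ with $G_1\theta_1-e^{A(t_1-t_0)}G_0\theta_0\in\mathcal R(\mathcal S)$ form a subspace. Since $e^{A(t_1-t_0)}$ maps $\mathcal R(\mathcal S)$ bijectively to itself, this subspace is the whole parameter space exactly when $\mathrm{Range}(G)\subseteq\mathcal R(\mathcal S)$. There are finitely many sets $\mathcal S$. ∎

An algorithm *achieves ratio* $\rho$ if it returns a feasible set of size at most $\rho$ times the minimum. A randomized algorithm must do so with probability at least $2/3$.

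## III. Approximability of Generic Minimal Reachability

Let $N_d$ be the number of distinct complex eigenvalues of $A$ whose algebraic multiplicity exceeds $d$.

**Theorem 1 (Approximability).** *A deterministic polynomial-time algorithm achieves, on every instance of Problem 2 with spread $\sigma$, the ratio*
$$\min_{1\le d\le n}\big\{3(d+\log_2 n)+\sigma N_d\big\}\ \le\ 4\sqrt{\sigma n}+3\log_2 n. \tag{2}$$

By Proposition 1, the same guarantee holds for Problem 1 at almost every transfer of the family. At the exceptional transfers the returned set is still feasible, but the minimum may be smaller.

Genericity can also be placed on the system instead of the target, and it then helps more. A *pattern* is the space of matrices in which prescribed entries are zero and all other entries are free.

**Corollary 1 (Generic weights).** *Fix a pattern, the initial state $x_0=0$, and any target $x_1\neq0$. Let $G$ consist of the vectors $e_i$ with $i$ in the support of $x_1$. For every rational $A$ outside a proper algebraic subset of the pattern, the algorithm of Theorem 1 achieves ratio $4+3\log_2 n$ for Problem 1.*

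## IV. Inapproximability of Generic Minimal Reachability

The sharp lower bound uses the following randomized, nonuniform form of the conjecture FPT ≠ W[1] [11].

**Clique Hypothesis.** There is no constant $c$ such that, for every fixed $k$, some bounded-error randomized algorithm decides in time $O(q^c)$ whether a $q$-vertex graph contains a clique of size $k$.

**Theorem 2 (Inapproximability).**

*(a) Fix a rational $\alpha\in[0,1)$. Under the Clique Hypothesis, no randomized polynomial-time algorithm achieves ratio $o(n^{(1+\alpha)/2})$ for Problem 2 with spread at most $n^\alpha$.*

*(b) Fix $\epsilon\in(0,1/2)$. Unless* P = NP*, no deterministic polynomial-time algorithm achieves ratio $n^{1/2-\epsilon}$ for Problem 2 with spread $1$.*

*Both statements hold for instances in which:*

- *$A$ is Hurwitz and diagonalizable;*
- *$x_0=0$, and the columns of $G$ are zero-one vectors with disjoint supports;*
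- *Problems 1 and 2 have the same feasible sets whenever $\theta$ has no zero entry.*

Thus, under the Clique Hypothesis, the order $\sqrt{\sigma n}$ in (2) cannot be lowered by any unbounded factor when $\sigma=\lfloor n^\alpha\rfloor$.

**Remark 1.** The last item shows that knowing the actual transfer does not help. The instances are hard for each choice of nonzero parameter values. ◀

**Remark 2.** Replace $A$ by $A^\top$. Problem 2 with spread $1$ then asks for the fewest nodes to measure so that the states of given target nodes can be reconstructed, which is functional observability [4], [5]. Theorems 1 and 2 therefore apply to this sensor placement problem, provided any node may be measured. ◀

## V. Proof of Approximability

### A. Decomposition of the Reachability Space

All subspaces in Problem 2 have rational bases, so in Sections V-A to V-C we work over $\mathbb Q$. We write $\langle X\rangle$ for the smallest $A$-invariant subspace containing $X$, and say that $X$ *generates* it.

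Factor the characteristic polynomial of $A$ as $\prod_p p^{m_p}$, with distinct monic irreducible factors $p$. This takes polynomial time [12]. Then
$$\mathbb Q^n=\bigoplus_p\mathcal V_p,\qquad \mathcal V_p=\ker p(A)^{m_p},\qquad \dim\mathcal V_p=m_p\deg p.$$
The associated projections $P_p$ are polynomials in $A$, so they preserve every invariant subspace. Define
$$\mathcal R_p(\mathcal S)=\langle P_pe_i:i\in\mathcal S\rangle,\qquad \mathcal W_p=\langle P_pg: g\text{ a column of }G\rangle .$$
Since $\mathcal R(\mathcal S)=\bigoplus_p\mathcal R_p(\mathcal S)$, a set $\mathcal S$ is feasible exactly when
$$\mathcal W_p\subseteq\mathcal R_p(\mathcal S) \tag{3}$$
for every $p$. We say that $\mathcal S$ *serves* $p$ if (3) holds. Serving $p$ is preserved when nodes are added.

### B. Sketch of Proof of Theorem 1

We split the factors at a multiplicity threshold $d$.

There are few factors of high multiplicity, and we serve them one at a time. Any one of them can be served, within a factor $\sigma$ of the optimum, by actuating only nodes at which the transfer itself takes place. This is where we use the fact that the optimum reaches each column of $G$ separately.

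There may be many factors of low multiplicity, so they must share actuators. For each of them, $\mathcal R_p(\mathcal S)$ can grow at most $d$ times. This allows us to serve them together by the reweighting method of Clarkson [13] and of Brönnimann and Goodrich [14].

### C. Proof of Theorem 1

Fix an optimal set $\mathcal S^\star$. The first lemma is an application of Nakayama's lemma.

**Lemma 1 (One factor).** *For any $p$, a set of at most $\sigma\cdot\mathrm{OPT}$ nodes that serves $p$ can be found in polynomial time.*

*Proof.* Let $\mathcal W\subseteq\mathcal V_p$ be invariant. The quotient $\mathcal W/p(A)\mathcal W$ is a vector space over the field $\mathbb Q[z]/(p)$. By rank-nullity, its dimension over that field is
$$\nu(\mathcal W)=\frac{\dim(\mathcal W\cap\ker p(A))}{\deg p}.$$
This formula shows that $\nu$ is monotone under inclusion.

Vectors of $\mathcal W$ generate $\mathcal W$ if and only if their classes span the quotient. Necessity is clear. For sufficiency, let $\mathcal W'$ be the subspace they generate. Then $\mathcal W=\mathcal W'+p(A)\mathcal W$, and iterating gives $\mathcal W=\mathcal W'+p(A)^{m_p}\mathcal W=\mathcal W'$. Hence every inclusion-minimal generating set of $\mathcal W$ has exactly $\nu(\mathcal W)$ elements.

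Delete columns of $G$ one at a time, as long as the projections of the remaining columns still generate $\mathcal W_p$. The number of columns left is
$$\nu(\mathcal W_p)\le\nu(\mathcal R_p(\mathcal S^\star))\le|\mathcal S^\star|.$$
Let $\mathcal S$ be the union of their supports. Then $|\mathcal S|\le\sigma|\mathcal S^\star|$. Each remaining column lies in $\mathcal R(\mathcal S)$, so $\mathcal S$ serves $p$. ∎

**Lemma 2 (All factors of low multiplicity).** *For any $d\in[n]$, a set of at most $3(d+\log_2n)\,\mathrm{OPT}$ nodes that serves every $p$ with $m_p\le d$ can be found in polynomial time.*

*Proof.* In this proof $p$ ranges over the factors with $m_p\le d$. Put
$$\mathcal O_p(\mathcal S)=\{i:P_pe_i\notin\mathcal R_p(\mathcal S)\},\qquad \ell_p(\mathcal S)=\frac{\dim\mathcal R_p(\mathcal S)}{\deg p}.$$
The characteristic polynomial of $A$ on $\mathcal R_p(\mathcal S)$ is a power of $p$, so $\ell_p(\mathcal S)$ is an integer. Adding a node of $\mathcal O_p(\mathcal S)$ raises it by at least one.

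*Step 1: making every $\mathcal O_p(\mathcal S)$ light.* Suppose we are given an integer $b\ge1$ and positive node weights with sum $W$. Call $p$ *open* if $\mathcal O_p(\mathcal S)$ has weight greater than $W/(2b)$. A factor that is not open cannot become open as $\mathcal S$ grows. Define
$$\Psi(\mathcal S)=\sum_{p\text{ open}}2^{-\ell_p(\mathcal S)}.$$
Start from $\mathcal S=\emptyset$. While some factor is open, add the node that makes $\Psi$ smallest.

A node drawn in proportion to its weight at least halves any given term of $\Psi$ with probability greater than $1/(2b)$. Each greedy step therefore multiplies $\Psi$ by at most $1-1/(4b)$.

Initially $\Psi\le n$. An open factor has $\mathcal R_p(\mathcal S)\ne\mathcal V_p$, so it contributes at least $2^{1-d}$. If one is still open after $t$ steps, then $2^{1-d}\le ne^{-t/(4b)}$. The procedure thus ends with
$$|\mathcal S|\le1+4b\big((d-1)\ln2+\ln n\big)\le3b(d+\log_2n). \tag{4}$$

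*Step 2: reweighting.* For a fixed $b$, start with unit weights and repeat the following.

1. Run Step 1 from the empty set.
2. If the resulting $\mathcal S$ serves every $p$, return it.
3. Otherwise choose an unserved $p$ and double the weights in $\mathcal O_p(\mathcal S)$.

Abandon $b$ once there have been more than $6b\ln n$ doublings. Try $b=1,2,\dots$ in turn.

We claim that $b=\mathrm{OPT}$ is not abandoned. If $p$ is unserved, then $\mathcal S^\star$ meets $\mathcal O_p(\mathcal S)$, since otherwise $\mathcal W_p\subseteq\mathcal R_p(\mathcal S^\star)\subseteq\mathcal R_p(\mathcal S)$. After $t$ doublings, some node of $\mathcal S^\star$ therefore has weight at least $2^{t/b}$. Each doubling multiplies the total weight by at most $1+1/(2b)$, because $p$ is not open. Hence $2^{t/b}\le ne^{t/(2b)}$, and
$$t\le\frac{b\ln n}{\ln2-1/2}\le6b\ln n.$$

So a set is returned for some $b\le\mathrm{OPT}$, and (4) bounds its size. The algorithm makes polynomially many rational rank computations, and the weights have $O(n\log n)$ bits. ∎

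For a given $d$, take the union of the set from Lemma 2 and the sets from Lemma 1 for all $p$ with $m_p>d$. There are at most $N_d$ such factors. The union is feasible by (3), and its size is at most $(3(d+\log_2n)+\sigma N_d)\,\mathrm{OPT}$. Return the smallest union over $d\in[n]$.

Finally, $N_d\le n/(d+1)$, so the choice $d=\lfloor\sqrt{\sigma n}\rfloor$ gives the inequality in (2). ∎

### D. Proof of Corollary 1

We first recall why nonzero eigenvalues are generically simple (see also [15]). Let $r$ be the largest number of nodes covered by disjoint directed cycles of the pattern, counting loops as cycles. All principal minors of order greater than $r$ vanish. The characteristic polynomial is therefore $z^{n-r}\pi_A(z)$, with $\pi_A$ monic of degree $r$.

Keep nonzero weights only on one such family of cycles, of lengths $r_1,r_2,\dots$. We can choose them so that $\pi_A=\prod_j(z^{r_j}-j^{r_j})$, which has distinct roots. So $\pi_A$ has distinct roots, and hence $N_1\le1$, outside a proper algebraic subset of the pattern.

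Next, call $(A,x)$ *exceptional* if some reachability space of $A$ contains $x$ but not $\mathrm{Range}(G)$. Let $D$ be a positive diagonal matrix. Since $D$ preserves coordinate subspaces, $(D^{-1}AD,x_1)$ is exceptional exactly when $(A,Dx_1)$ is.

For each real $A$, the latter happens only for a null set of $D$, by the argument of Proposition 1. By Fubini's theorem, there is a $D$ for which it happens only for a null set of $A$. Conjugation by $D$ is a linear automorphism of the pattern, so the matrices $A$ with $(A,x_1)$ exceptional form a null set. This set is semialgebraic, so it lies in a proper algebraic subset.

Outside these two algebraic sets, Problems 1 and 2 coincide. Now apply (2) with $d=\sigma=1$. ∎

## VI. Proof of Inapproximability

### A. Variable Selection Problem

**Problem 3 (Variable Selection).** Given an integer matrix $H$ with $l$ columns and $a\in\mathbb Z^l$, minimize $\|y\|_0$ over $y\in\mathbb R^l$ subject to $Hy=0$ and $a^\top y=1$. We denote the minimum by $\kappa(H,a)$, with the value $\infty$ if there is no solution.

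For Theorem 2(b) we use the real case of a theorem of Hair and Sahai.

**Theorem 3 ([9, Theorem 1.6]).** *Fix $\epsilon\in(0,1)$. Given an integer matrix $H$ with $l$ columns and a positive integer $r$, it is NP-hard to distinguish the following cases:*

1. *some nonzero real $y$ with $Hy=0$ has $\|y\|_0\le r$;*
2. *every nonzero real $y$ with $Hy=0$ has $\|y\|_0>l^{1-\epsilon}r$.*

Using Theorem 3 costs a factor $n^\epsilon$ in the lower bound. To avoid this loss, we need a gap between *constant* and polynomial sparsity. The parameterized reductions for codes and lattices in [16] give constant-factor gaps, so we prove the required statement in Section VI-D. Its proof does not use Theorem 3.

**Theorem 4.** *For every $\beta\in(0,1)$ there is an integer $m$ with the following property. For every fixed $k\ge m$ there are a constant $f$ and a randomized algorithm that maps a $q$-vertex graph $\Gamma$ to an instance $(H,a)$ with $l=fq^m$ columns, such that:*

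1. *if $\Gamma$ has a $k$-clique, then $\kappa(H,a)\le f$;*
2. *otherwise $\kappa(H,a)>q^{\beta m}$, with probability $1-o(1)$ as $q\to\infty$.*

*The running time is polynomial in $q$, with an exponent that does not depend on $k$.*

### B. Sketch of Proof of Theorem 2

The reduction in [3] stacks many copies of a variable selection instance, so that a small actuator set must leave one copy untouched. All copies have the same dynamics. Actuators placed on the variables therefore move them identically, and the target must be the same in all copies.

We keep the stacking but give each copy its own eigenvalue. The same few actuators can then move the copies independently, so the target may have a free parameter in each copy.

For spread $1$, we use about $\sqrt n$ copies and compress each to about $\sqrt n$ equations. An actuator set must either solve the variable selection instance or spend an actuator in every copy. This is exactly the spectrum at which the two terms of (2) balance.

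### C. Proof of Theorem 2

Let $(H,a)$ be an instance of Problem 3, and let $\sigma$ and $M$ be positive integers. Suppose an integer matrix $C$ satisfies, for all real $y$,
$$\|y\|_0<\sigma M\ \text{ and }\ \|CHy\|_0<\sigma\quad\Longrightarrow\quad Hy=0. \tag{5}$$
Put
$$U=\begin{bmatrix}\mathbf 1_\sigma a^\top\\ CH\end{bmatrix},\qquad g=\begin{bmatrix}\mathbf 1_\sigma\\ 0\end{bmatrix},$$
where $\mathbf 1_\sigma$ is the all-ones vector of length $\sigma$. Let $A$ be the matrix of the system
$$\dot y=-y,\qquad \dot z_j=-(j+1)z_j+Uy,\quad j=1,\dots,M. \tag{6}$$
We may append isolated nodes with dynamics $\dot x_i=-x_i$. The matrix $A$ is block triangular with distinct negative scalar diagonal blocks, so it is Hurwitz and diagonalizable.

Let $\iota_j$ place a vector in block $z_j$, with zeros elsewhere. Let $G=G_1=[\iota_1g,\dots,\iota_Mg]$, which has spread $\sigma$.

An invariant subspace that contains a sum of eigenvectors with distinct eigenvalues contains each of them. The columns of $G$ are such eigenvectors. Hence Problems 1 and 2 have the same feasible sets whenever $\theta$ has no zero entry.

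**Lemma 3.** *For this instance, $\mathrm{OPT}=\min\{\kappa(H,a),\sigma M\}$.*

*Proof.* If $i$ is a node of the block $y$, then $(A+I)e_i=\sum_j\iota_jU_i$, where $U_i$ is the $i$-th column of $U$. Each summand therefore lies in $\mathcal R(\{i\})$. It follows that
$$\mathcal R(\mathcal S)=\mathrm{span}\{e_i:i\in\mathcal S\}+\sum_{j=1}^M\{\iota_jUy:\ \mathrm{supp}(y)\subseteq\mathcal S\}, \tag{7}$$
since the right side is invariant.

By (7), the support of any solution of Problem 3 is feasible. So is the set of the $\sigma M$ nodes that support $G$.

Conversely, let $\mathcal S$ be feasible with $|\mathcal S|<\sigma M$. Some block $z_j$ contains fewer than $\sigma$ actuated nodes. Reading (7) in that block gives a $y$ supported in $\mathcal S$ with $\|g-Uy\|_0<\sigma$. The first $\sigma$ rows force $a^\top y=1$, and (5) forces $Hy=0$. Thus $|\mathcal S|\ge\kappa(H,a)$. ∎

*Proof of part (a).* Choose $\beta$ with $(1+\alpha)/2<\beta<1$, and take $m$ from Theorem 4. Fix $k\ge m$, and let $(H,a)$ be produced from a graph with $q$ vertices, where $q$ is large. Set
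$$n=13l,\qquad\sigma=\lfloor n^\alpha\rfloor,\qquad M=\big\lceil\sqrt{l/\sigma}\,\big\rceil,\qquad K=\sigma M.$$
For large $q$ we have $\sigma\le l$, so $\sqrt{\sigma l}\le K\le2\sqrt{\sigma l}$. Consequently $K=\Theta(n^{(1+\alpha)/2})$ and $K\le q^{\beta m}$.

Let $C$ have $K+\sigma$ rows, with independent entries uniform in $\{1,\dots,2^{2n}\}$. System (6) then has $l+M(K+2\sigma)\le l+3\sigma M^2\le n$ nodes. We pad it to exactly $n$.

We next verify (5). Fix $K$ rows of $C$ and at most $K$ columns of $H$. Those rows define an injective map on the span of those columns unless a certain nonzero polynomial in the entries of $C$, a determinant of degree at most $K$, vanishes. By the Schwartz–Zippel lemma [17], this has probability at most $K2^{-2n}$.

There are at most $2^{K+\sigma+l}\le2^n$ choices of rows and columns. So, with probability $1-o(1)$, injectivity holds for all of them. This implies (5), because $\|CHy\|_0<\sigma$ means that at least $K$ rows of $C$ annihilate $Hy$.

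By Lemma 3, $\mathrm{OPT}\le f$ if the graph has a $k$-clique. (This direction does not need (5).) Otherwise $\mathrm{OPT}=K$ with probability $1-o(1)$.

Run an algorithm with ratio $o(n^{(1+\alpha)/2})$, and accept if it returns a feasible set of size less than $K$. Since $f$ is constant, this detects $k$-cliques with bounded error for all sufficiently large $q$. The exponent of the running time does not depend on $k$. The finitely many smaller graphs, and the values $k<m$, are handled by exhaustive search. This contradicts the Clique Hypothesis. ∎

*Proof of part (b).* Take $(H,r)$ from Theorem 3, and delete dependent rows so that at most $l$ remain. We may assume $l^{1-\epsilon}r<l$, since otherwise the second case just says that $\ker H=0$.

For each $i\in[l]$, apply Lemma 3 with $a=e_i$, $\sigma=1$, $M=l$, and $C=I$. Condition (5) is immediate, and $n\le3l^2$.

In the first case of Theorem 3, one of these instances has $\mathrm{OPT}\le r$. In the second case, all of them have $\mathrm{OPT}>l^{1-\epsilon}r$. For large $l$ we have $n^{1/2-\epsilon}\le l^{1-\epsilon}$, so an algorithm with ratio $n^{1/2-\epsilon}$ separates the cases. ∎

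**Remark 3.** Two variants of the last proof show that Theorem 1 needs its restrictions. Both are direct consequences of [9].

- Take $M=1$, $\sigma=l$, and a Vandermonde matrix $C$ with $2l$ distinct rows. Then (5) holds and $n=4l$. So Problem 1 with an arbitrary target has no ratio $n^c$ with $c<1$, unless P = NP.
- Take $\sigma=M=1$ and $C=I$, and forbid actuation outside the block $y$. Then the minimum is $\kappa(H,a)$ and $n\le2l+1$. So the same conclusion holds for spread $1$ if nodes may be declared unavailable. ◀

### D. Proof of Theorem 4

Let $\Sigma$ be the vertex set of $\Gamma$. With one variable for each tuple in $\Sigma^k$, it would be easy to force the support of $y$ to consist of cliques. But there are $q^k$ tuples. We instead hash tuples down to length $m$ in a bounded number of ways, and keep one table of variables for each way. We then show that sparse, mutually consistent tables come from a single function on $\Sigma^k$.

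Signed tables tied together by their projections go back to Dinur, Kindler, Raz, and Safra [18]. Hair and Sahai [9] control cancellations in such tables through algebraic evaluation maps that are nearly injective on small sets. Here the maps are random and act on a few positions of a tuple. This keeps their number constant and makes most pairs of them commute.

**1) Parameters and moves.** Let $\gamma=(1+\beta)/2$. Choose integers $s$, $R$, $m$, in this order, so that
$$(1-\gamma)s-3\ge5\sqrt s,\qquad R=100(s+1),\qquad m\ge8s^2,\qquad\gamma(m-2s)\ge\beta m.$$
They depend only on $\beta$. Put $Q=q^{\beta m}$. Draw independent uniformly random functions $h_1,\dots,h_R:\Sigma^s\to\Sigma^{s-1}$. (By adding isolated vertices, we may take $q$ to be a power of two in the application to Theorem 2.)

**Lemma 4.** *With probability $1-o(1)$, every $X\subseteq\Sigma^s$ with $|X|\le q^{s-2}$ satisfies $\frac1R\sum_r|h_r(X)|\ge0.99|X|$.*

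*Proof.* Fix $X$ of size $t$, and reveal the $Rt$ function values one at a time. Each repeats an earlier value of the same function with conditional probability at most $1/q$. Failure requires more than $Rt/100=(s+1)t$ repeats, which has probability at most $2^{Rt}q^{-(s+1)t}$. There are at most $q^{st}$ sets of size $t$, and $\sum_{t\ge1}(2^R/q)^t=o(1)$. ∎

From now on, assume that this event holds and that $q$ is large.

For $J\subseteq[k]$, a *move* on $\Sigma^J$ is a pair $\phi=(I_\phi,r)$, with $I_\phi\subseteq J$, $|I_\phi|=s$, and $r\in[R]$. It acts on a tuple as follows:

1. read the symbols at the positions $I_\phi$, in increasing order, and apply $h_r$;
2. write the $s-1$ resulting symbols into the first $s-1$ positions of $I_\phi$;
3. delete the last position of $I_\phi$.

All other positions keep their names and symbols. Moves $\phi$ and $\psi$ are *disjoint* if $I_\phi\cap I_\psi=\emptyset$. Disjoint moves can be applied in either order, with the same result.

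For a real function $\mu$ on $\Sigma^J$, define its image under a move by
$$(\phi\mu)(\zeta)=\sum_{\xi:\ \phi(\xi)=\zeta}\mu(\xi).$$
This operation is linear, preserves the sum of the values, and does not increase $\|\mu\|_0$.

**2) Moves are nearly injective on sparse sets.**

**Lemma 5.** *Let $J'\subseteq J$ with $|J'|\ge m-2s$. Let $\phi$ be uniform among the moves with $I_\phi\subseteq J'$.*

*(i) Every $X\subseteq\Sigma^J$ with $|X|\le Q$ satisfies $\mathbb E|\phi(X)|\ge0.98|X|$.*

*(ii) If $0<\|\mu\|_0\le Q$, then $\phi\mu\neq0$ for at least one such $\phi$.*

*Proof.* For $\xi\in X$ and $i\in J$, consider the elements of $X$ that agree with $\xi$ at all positions before $i$. List the symbols they have at position $i$ by decreasing frequency, breaking ties by a fixed order on $\Sigma$. Let $\rho_i(\xi)\in[q]$ be the place of $\xi_i$ in this list. Requiring agreement at position $i$ as well divides the number of these elements by at least $\rho_i(\xi)$. Therefore
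$$\prod_{i\in J}\rho_i(\xi)\le|X|\le q^{\beta m}.$$

The numbers $\log_q\rho_i(\xi)$ lie in $[0,1]$, and their average over $J'$ is at most $\gamma$. Their sum over a uniform $s$-subset $I\subseteq J'$ thus has mean at most $\gamma s$ and variance at most $s/4$.

Call $\xi$ *$I$-light* if $\prod_{i\in I}\rho_i(\xi)\le q^{s-3}$. By Chebyshev's inequality and the choice of $s$, each $\xi$ is $I$-light with probability at least $0.99$.

Fix $I$, and group the $I$-light elements by their symbols outside $I$. Within a group, the ranks $(\rho_i(\xi))_{i\in I}$ determine $\xi$, since its symbols can be recovered from left to right. The number of tuples in $[q]^s$ with product at most $q^{s-3}$ is at most
$$q^{s-3}\Big(\sum_{\rho=1}^q\frac1\rho\Big)^s\le q^{s-2}.$$
So Lemma 4 applies to the restriction of each group to $I$. Different groups have disjoint images. Averaging over $r$ and then over $I$ gives $\mathbb E|\phi(X)|\ge0.99^2|X|$, which proves (i).

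For (ii), apply (i) to $X=\mathrm{supp}(\mu)$. Some move has $|\phi(X)|>|X|/2$. Some point of $\phi(X)$ then has exactly one preimage in $X$, and $\phi\mu$ is nonzero there. ∎

**3) Consistent sparse tables can be glued.** The next proof compares tables three at a time, as in the test of Raz and Safra [19]. It then removes one point at a time, as in the decoding of expander codes [20].

**Lemma 6.** *Let $|J|\ge m$. For each move $\phi$ on $\Sigma^J$, let $\mu_\phi$ be a real function on the codomain of $\phi$. Suppose that*
$$\psi\mu_\phi=\phi\mu_\psi\quad\text{for all disjoint }\phi,\psi, \tag{8}$$
*and that $\Lambda=\sum_\phi\|\mu_\phi\|_0\le Q$. Then there is a function $\mu$ on $\Sigma^J$ with $\|\mu\|_0\le\Lambda$ and $\phi\mu=\mu_\phi$ for every $\phi$.*

*Proof.* We use induction on $\Lambda$. The case $\Lambda=0$ is trivial. For $\Lambda>0$, it suffices to find $\xi\in\Sigma^J$ and $c\ne0$ such that
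$$\mu_\chi(\chi(\xi))=c\quad\text{for more than half of all moves }\chi. \tag{9}$$
Indeed, subtract $c$ from $\mu_\chi$ at $\chi(\xi)$, for every $\chi$. This preserves (8). It shrinks more than half of the supports by one and enlarges each of the others by at most one, so $\Lambda$ decreases. Apply the induction hypothesis and add $c$ at $\xi$.

*Step 1: an element that rarely collides.* Write $X_\phi=\mathrm{supp}(\mu_\phi)$, and let $\lambda>0$ be the average of $|X_\phi|$. Draw a uniform ordered triple $(\phi,\psi,\chi)$ of pairwise disjoint moves.

Apply to each of $X_\phi,X_\psi,X_\chi$ the other two moves. This maps all three sets into the codomain of $\phi\psi\chi$. We say that an element lies *above* its image. Call a point of that codomain *crowded* if one of the three sets has two or more elements above it.

Let $\delta_\phi=|X_\phi|-|\chi\psi(X_\phi)|$, and define $\delta_\psi,\delta_\chi$ symmetrically. Given $\phi$, the move $\psi$ is uniform among those avoiding $I_\phi$. Given both, $\chi$ is uniform among those avoiding $I_\phi\cup I_\psi$. Two applications of Lemma 5(i) give $\mathbb E\delta_\phi\le0.04\lambda$. The same bound holds for $\delta_\psi$ and $\delta_\chi$.

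There are at most $\delta_\phi+\delta_\psi+\delta_\chi$ crowded points. Hence at most $2\delta_\phi+\delta_\psi+\delta_\chi$ elements of $X_\phi$ lie above crowded points, and this bound has expectation at most $0.16\lambda$.

By averaging, we can fix disjoint $\phi,\psi$ and an element $\xi_\phi\in X_\phi$ such that $\chi\psi(\xi_\phi)$ is not crowded for at least a fraction $0.84$ of the moves $\chi$ disjoint from both. Call these moves *good*.

A uniform move meets $I_\phi\cup I_\psi$ with probability at most $2s^2/m\le1/4$. So the good moves form at least a fraction $0.63$ of all moves. Put $c=\mu_\phi(\xi_\phi)$.

*Step 2: constructing $\xi$.* Since a good move exists, $\xi_\phi$ is the only element of $X_\phi$ with image $\psi(\xi_\phi)$. Thus $\psi\mu_\phi$ is nonzero at that image. By (8), there is $\xi_\psi\in X_\psi$ with $\phi(\xi_\psi)=\psi(\xi_\phi)$.

Let $\xi$ agree with $\xi_\psi$ on $I_\phi$ and with $\xi_\phi$ outside $I_\phi$. The last equality, read inside and outside $I_\phi$, gives
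$$\phi(\xi)=\xi_\phi,\qquad\psi(\xi)=\xi_\psi.$$

*Step 3: verifying (9).* Let $\chi$ be good, and put $\zeta=\phi\psi\chi(\xi)$. This point is not crowded. So $\xi_\phi$ and $\xi_\psi$ are the only elements of their sets above $\zeta$, and $X_\chi$ has at most one element above $\zeta$.

We have $(\chi\mu_\phi)(\chi(\xi_\phi))=c$. By (8), $X_\chi$ does have an element $\xi_\chi$ above $\zeta$, and it satisfies
$$\phi(\xi_\chi)=\chi(\xi_\phi)=\phi(\chi(\xi)),\qquad\mu_\chi(\xi_\chi)=c.$$
Likewise $(\chi\mu_\psi)(\chi(\xi_\psi))\neq0$. By (8) and the uniqueness of $\xi_\chi$,
$$\psi(\xi_\chi)=\chi(\xi_\psi)=\psi(\chi(\xi)).$$
So $\xi_\chi$ agrees with $\chi(\xi)$ outside $I_\phi$, and also outside $I_\psi$. These sets are disjoint, so $\xi_\chi=\chi(\xi)$. This proves (9). ∎

**4) The instance.** A *word of width $j$* is a sequence $\tau$ of $k-j$ moves that can be applied in turn to $\Sigma^{[k]}$. It defines a map $\tau:\Sigma^{[k]}\to\Sigma^{J_\tau}$ with $|J_\tau|=j$. We write $(\tau,\phi)$ for $\tau$ followed by $\phi$.

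Two words are *equivalent* if one is obtained from the other by exchanging adjacent disjoint moves, any number of times. Equivalent words define the same map.

Consider a family of real functions $\mu_\tau$ on $\Sigma^{J_\tau}$, one for each word of width $j$. We call it *coherent* if
$$\phi\mu_\tau=\phi'\mu_{\tau'}\quad\text{whenever }(\tau,\phi)\text{ and }(\tau',\phi')\text{ are equivalent}.$$

Let $f$ be the number of words of width $m$. It depends only on $k$ and $\beta$. The vector $y$ lists the $fq^m$ values of a family of width $m$. We impose three groups of linear equations.

- **(E1)** The family is coherent.
- **(E2)** $\mu_\tau(\xi)=0$ whenever two distinct positions $i,i'$ are touched by no move of $\tau$ and the vertices $\xi_i,\xi_{i'}$ are not adjacent in $\Gamma$. Equal vertices count as not adjacent.
- **(E3)** For one fixed word $\tau$, the values of $\mu_\tau$ sum to $1$.

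Equations (E1) and (E2) form $Hy=0$, and (E3) is $a^\top y=1$. For fixed $k$ there are $O(q^m)$ equations. They can be written down in time polynomial in $q^m$.

*If $\Gamma$ has a $k$-clique*, list it as $\xi\in\Sigma^{[k]}$ and let $\mu_\tau$ be the indicator of $\tau(\xi)$. All the equations hold, for any choice of the functions $h_r$, and $\|y\|_0=f$.

*Conversely*, let $y$ be a solution with $\|y\|_0\le Q$. We show that $\Gamma$ has a $k$-clique.

First we lift the family one width at a time. Suppose we have a coherent family of width $j$, where $m\le j<k$, whose supports have total size at most $Q$.

- If $\tau$ and $\tau'$ are equivalent words of width $j$, coherence gives $\phi(\mu_\tau-\mu_{\tau'})=0$ for every move $\phi$. By Lemma 5(ii), $\mu_\tau=\mu_{\tau'}$.
- If $\tau$ has width $j+1$, the functions $\mu_{(\tau,\phi)}$ satisfy (8), because $(\tau,\phi,\psi)$ and $(\tau,\psi,\phi)$ are equivalent for disjoint $\phi,\psi$. Lemma 6 gives a function $\mu_\tau$ with $\phi\mu_\tau=\mu_{(\tau,\phi)}$ for all $\phi$.

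The new family of width $j+1$ is coherent by the first item. Its total support size is at most $Q$ by Lemma 6.

At width $k$ we obtain a single function $\mu$ on $\Sigma^{[k]}$. It satisfies $\|\mu\|_0\le Q$ and $\tau\mu=\mu_\tau$ for every word $\tau$ of width $m$. By (E3), $\mu\ne0$.

Now fix $i\neq i'$. Let $\mu'$ equal $\mu$ on the tuples whose vertices at $i$ and $i'$ are not adjacent, and zero elsewhere. By (E2), $\tau\mu'=0$ for every word $\tau$ of width $m$ that touches neither position. If $\mu'$ were nonzero, repeated use of Lemma 5(ii) with $J'=J\setminus\{i,i'\}$ would produce such a word with $\tau\mu'\neq0$. Hence $\mu'=0$.

This holds for every pair of positions. Every tuple in the nonempty support of $\mu$ is therefore a $k$-clique. ∎

## VII. Concluding Remarks

When any node may receive its own input, the fewest actuators for a generic transfer with prescribed supports can be approximated within $O(\sqrt n)$. Under the Clique Hypothesis this order is optimal. The hard systems have about $\sqrt n$ eigenvalues of multiplicity about $\sqrt n$, and the ratio becomes logarithmic when the edge weights are generic.

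Two problems remain open. First, Theorem 2 excludes $o(\sqrt n)$, but it does not decide whether the ratio $c\sqrt n$ is attainable for every constant $c>0$. Second, our results concern exact reachability and say nothing about control energy. It would be valuable to know whether Lemma 1 has a quantitative version, with clusters of nearby eigenvalues in place of repeated ones, that also bounds the energy of the transfer.

## References

[1] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, 2014.

[2] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Minimal reachability problems," *Proc. IEEE CDC*, 2015.

[3] A. Jadbabaie, A. Olshevsky, G. J. Pappas, and V. Tzoumas, "Minimal reachability is hard to approximate," *IEEE Trans. Autom. Control*, 2019; arXiv:1710.10244.

[4] A. N. Montanari, C. Duan, L. A. Aguirre, and A. E. Motter, "Functional observability and target state estimation in large-scale networks," *Proc. Natl. Acad. Sci.*, 2022.

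[5] Y. Zhang, T. Fernando, and M. Darouach, "Functional observability, structural functional observability, and optimal sensor placement," *IEEE Trans. Autom. Control*, 2025.

[6] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," *Proc. COLT*, 2015.

[7] L. Ballotta, G. Joseph, et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[8] S. Gao, "Mathematics and efficiency of Song's CVP hardness reduction," arXiv:2610.39211, 2026.

[9] I. M. Hair and A. Sahai, "Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more," arXiv:2612.12869, 2026.

[10] C.-T. Chen, *Linear System Theory and Design*, 3rd ed., Oxford Univ. Press, 1999.

[11] R. G. Downey and M. R. Fellows, *Fundamentals of Parameterized Complexity*, Springer, 2013.

[12] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, 1982.

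[13] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[14] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, 1995.

[15] S. Hosoe and K. Matsumoto, "On the irreducibility condition in the structural controllability theorem," *IEEE Trans. Autom. Control*, 1979.

[16] A. Bhattacharyya et al., "Parameterized intractability of even set and shortest vector problem," *J. ACM*, 2021.

[17] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, 1980.

[18] I. Dinur, G. Kindler, R. Raz, and S. Safra, "Approximating CVP to within almost-polynomial factors is NP-hard," *Combinatorica*, 2003.

[19] R. Raz and S. Safra, "A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP," *Proc. STOC*, 1997.

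[20] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.
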